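# Order-free Bayesian structure learning of directed acyclic graphs: lower bounds for local–global shrinkage and a characterization of the Wishart prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage priors such as the horseshoe have been proposed as replacements for conjugate priors in Bayesian learning of directed acyclic graphs (DAGs), with theory that takes the topological order as known. We ask which priors can do without the order. We consider priors that are independent across nodes, do not change with the sample size $n$ or the dimension $p$, are invariant under relabelling and sign changes, and have positive $C^1$ densities at nonzero coefficients. Unless the priors at nodes with parents belong to the two-parameter Wishart family of Geiger and Heckerman, the posterior fails for all large $n$, all $p\ge n$ and *every* prior on graphs. Specifically, some truth with bounded degree, bounded spectrum and constant signal strength in every Markov blanket has expected posterior mass at most $e^{-cn}$ on its equivalence class. This holds for the Gaussian and the rank likelihood. For the Gaussian likelihood the condition is exact: Wishart priors recover all such truths from $O(\log p)$ observations under a suitable graph prior. For the nonparanormal horseshoe model of Nazari and Arashi, with $s$ edges and $s$ between a constant and $\min(cn,p)$, every graph prior needs signals of order $\sqrt{s\log(n/s)/n}$ in the worst case. This is sharp up to the logarithm when the graph prior may know the edge counts.

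**Keywords:** Bayesian causal discovery, Directed acyclic graph, Horseshoe prior, Lower bound, Rank likelihood, Selection consistency, Wishart distribution

## 1 Introduction

A Bayesian DAG model has two ingredients: a prior on graphs, and a prior on the regression of each node on its parents. Geiger and Heckerman (2002) derived the Wishart prior for the second ingredient from axioms under which Markov equivalent graphs receive the same score. A modeller is free to reject those axioms. In fixed dimension this costs little, since smooth positive priors give scores within a bounded term of BIC, which is consistent (Chickering, 2002).

In high dimension, much of the theory assumes a known order (Cao et al., 2019; Lee et al., 2019). Without the order, Zhou and Chang (2023) prove consistency for a score-equivalent empirical Bayes model. Chang et al. (2024) give up score equivalence, but use an equal-variance model and an additional identifiability condition. To our knowledge, it has not been determined whether some form of score equivalence is necessary.

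Nazari and Arashi (2026) make the question concrete. Their NPN-DAG-HS model combines the rank likelihood of Hoff (2007) with a horseshoe prior that has one global scale per node. They state selection consistency for coefficients of size $\sqrt{\log p/n}$ when the order is known, and build a Bernstein–von Mises theorem on it. Their sampler reverses edges, however, and they list order-free theory as a direction for further work.

We show that their selection theorem has no order-free version, and that the obstruction is general. Among symmetric, smooth, node-wise priors that are fixed in $n$ and $p$, every non-Wishart choice fails in the worst case once $p\ge n$ (Theorem 5.2). The graph prior is arbitrary. It may depend on $n$ and $p$, be placed on equivalence classes, or select one DAG from each class. A converse for the Gaussian likelihood (Theorem 5.3) turns this into a characterization, so consistency forces the prior that Geiger and Heckerman obtained from axioms. For the horseshoe, the shared scale strengthens the effect, and a bounded number of edges is enough for failure when $p$ is polynomial in $n$ (Theorem 5.5 and Corollary 5.6). Table 1 compares these results with earlier work.

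**Table 1.** Relation to earlier work.

| Work | Order | Node prior | Conclusion |
|---|---|---|---|
| Geiger and Heckerman (2002) | unknown | general | axioms force Wishart |
| Cao et al. (2019) | known | DAG-Wishart | consistency |
| Zhou and Chang (2023) | unknown | empirical, score equivalent | consistency |
| Nazari and Arashi (2026) | known | horseshoe | consistency stated |
| This paper | unknown | any regular family | consistency for $p\ge n$ forces Wishart |

**Organization.** Sections 2 and 3 fix the notation and the class of priors. Section 4 studies the prior density along a chain. Section 5 states the main results and Section 6 discusses them. Proofs are in Appendix A.

## 2 Preliminaries

For a DAG $\mathcal D$ on $\{1,\dots,p\}$, let $\mathrm{pa}(j)$ be the parents of $j$ and $|\mathcal D|$ the number of edges. The moral graph $\mathcal M(\mathcal D)$ joins two vertices that are adjacent or share a child. The neighbours $N(j)$ of $j$ in it form the Markov blanket. A covariance matrix $\Sigma$ is Markov to $\mathcal D$ if $Z\sim\mathcal N_p(0,\Sigma)$ satisfies
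$$
Z_j=\beta_j^\top Z_{\mathrm{pa}(j)}+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,\psi_j)\ \text{independent}.
$$
Correlations and partial correlations are written $\rho_{uv}$ and $\rho_{uv\mid S}$.

The Markov equivalence class $[\mathcal D]$ consists of the DAGs with the same skeleton and v-structures as $\mathcal D$ (Verma and Pearl, 1990). Equivalently, it consists of the DAGs reached from $\mathcal D$ by successively reversing *covered* edges, meaning edges $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ (Chickering, 1995). Such a reversal exchanges two in-degrees and preserves the moral graph.

Let $\mathbf Z$ contain $n\ge2$ independent copies of $Z$. In the nonparanormal model each column is observed through an unknown increasing map, and inference uses the columnwise ranks $\mathbf R$. Their law depends only on the correlation matrix. We write $\mathbf Y$ for either $\mathbf Z$ or $\mathbf R$, and $\Pi(\cdot\mid\mathbf Y)$ for the exact posterior.

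Two standard bounds will be used. Let $\hat\rho_{uv}=\sin(\pi\hat\tau_{uv}/2)$, where $\hat\tau_{uv}$ is Kendall's tau. Hoeffding's (1963) inequality for U-statistics gives, as in Liu et al. (2012),
$$
P_\Sigma\Big(\max_{u,v}|\hat\rho_{uv}-\rho_{uv}|\ge\delta/2\Big)\le p^2e^{-n\delta^2/60}. \tag{1}
$$
The $\chi^2$ divergence of $\mathcal N(0,\Sigma')$ from $\mathcal N(0,\Sigma)$ satisfies
$$
\chi^2(\Sigma',\Sigma)\le\|\Sigma'\|_{\rm op}^2\,\|\Sigma'^{-1}-\Sigma^{-1}\|_F^2 \tag{2}
$$
whenever the right side is at most $1/2$. Indeed, $1+\chi^2=\prod_i\{1-(\mu_i-1)^2\}^{-1/2}$, where the $\mu_i$ are the eigenvalues of $\Sigma'\Sigma^{-1}$.

Positive constants $c,C$ may change between lines and never depend on $n$ or $p$.

## 3 The class of priors

A *graph prior* is any distribution on the DAGs with $p$ vertices. Given the DAG, the pairs $(\beta_j,\psi_j)$ are independent, with density $\pi_k$ at a node with $k$ parents. The densities $\pi_k$ do not depend on $n$ or $p$.

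**Definition 3.1.** The family $(\pi_k)_{k\ge0}$ is *regular* if each $\pi_k(\beta,\psi)$ is invariant under permutations and sign changes of the coordinates of $\beta$, and is positive and continuously differentiable wherever these coordinates are all nonzero.

**Definition 3.2.** A regular family is *Wishart up to order $d$* if there are $\alpha>-1$ and $t>0$ such that, for $1\le k\le d$,
$$
\pi_k(\beta,\psi)\ \propto\ \pi_k^*(\beta,\psi):=\psi^{-(\alpha+2k+2)/2}\exp\Big\{-\frac{t(1+\|\beta\|^2)}{2\psi}\Big\}. \tag{3}
$$

In other words, $\psi\sim\mathrm{IG}((\alpha+k)/2,\,t/2)$ and $\beta\mid\psi\sim\mathcal N(0,\psi I/t)$. For $\alpha>0$ these are the Geiger–Heckerman priors with scale matrix $tI$. The definition places no restriction on $\pi_0$.

The NPN-DAG-HS family, with its default scale, is
$$
\beta_i\mid\psi,\tau,\lambda\ \overset{\rm ind}{\sim}\ \mathcal N(0,\psi\tau^2\lambda_i^2),\qquad \psi,\tau,\lambda_1,\dots,\lambda_k\ \overset{\rm iid}{\sim}\ C_+(0,1), \tag{4}
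$$
where $C_+$ is the half-Cauchy law. It is regular by dominated convergence, and it is not Wishart. Other regular non-Wishart families arise from Laplace or Student slabs, Gamma priors on $\psi$, and Normal–inverse-Gamma priors whose shape does not depend on $k$.

### 3.1 Why does the order matter?

Informally, one v-structure at the end of a long chain determines the direction of the whole chain (Meek, 1995). Moving it to the other end changes the distribution only locally, but it changes the parent set of every node in the chain. If the parameter prior favours one direction by a constant factor per node, this preference can outweigh the likelihood. A graph prior cannot compensate, because the mirror image of the parameter has the opposite preference.

## 4 The prior density along a chain

Fix $d\ge2$ and put $L=6d$. For $2\le w\le d$, the *band* of width $w$ is the graph on $\mathbb Z$ in which $i\sim j$ when $0<|i-j|\le w$. The *pinched band* is obtained by deleting the edges $\{i,i+w\}$ with $i\in L\mathbb Z$.

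An *array* $\sigma$ on such a graph specifies $\Sigma_{ij}$ for $i=j$ and for $i\sim j$, with every clique block positive definite. The graphs are decomposable. Hence, on each finite interval, the array extends uniquely to a covariance matrix that is Markov to the graph, and
$$
\Sigma^{-1}=\sum_{\text{maximal cliques }C}[\Sigma_C^{-1}]^0-\sum_{\text{separators }S}[\Sigma_S^{-1}]^0, \tag{5}
$$
where $[\cdot]^0$ pads with zeros (Lauritzen, 1996, Chapter 5). The extensions to nested intervals agree. Call the array *generic* if $\mathrm{Cov}(Z_u,Z_v\mid Z_S)\ne0$ whenever $u\sim v$ and $S$ is a set of other neighbours of $v$.

A *forward orientation* directs each edge towards its larger endpoint, except that for each deleted edge $\{i,i+w\}$ the edge $\{i+w,i+w+1\}$ may point either way. *Backward orientations* are the mirror images, with free edges $\{i-1,i\}$. All parent sets in these orientations are cliques.

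If $j$ has parent set $S$, then $(\Sigma_{Sj},\Sigma_{jj})=(\Sigma_S\beta_j,\ \psi_j+\beta_j^\top\Sigma_S\beta_j)$. Given the parameters of the earlier vertices, these entries therefore have prior density
$$
q(j\mid S)=\pi_{|S|}(\beta_{j\mid S},\psi_{j\mid S})/\det\Sigma_S, \tag{6}
$$
where $(\beta_{j\mid S},\psi_{j\mid S})$ are the parameters of the regression of $Z_j$ on $Z_S$.

For a generic $L$-periodic array, consider the product of $q(j\mid\mathrm{pa}(j))$ over one period. Let $Q_\to$ be its largest value over periodic forward orientations and $Q_\leftarrow$ its smallest value over periodic backward orientations.

**Proposition 4.1 (Irreversibility).** *If a regular family is not Wishart up to order $d$, then some band or pinched band of width between $2$ and $d$ carries a generic periodic array with $Q_\to<Q_\leftarrow$.*

Comparing products around a cycle is the idea behind Kolmogorov's criterion for reversible Markov chains (Kelly, 1979). The conclusion parallels Geiger and Heckerman's characterization, but we do not assume that the $\pi_k$ come from a joint prior on covariance matrices, and the proof does not use their theorem.

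## 5 Theoretical properties

### 5.1 Assumptions

A *truth* is a pair $(\mathcal D_0,\Sigma_0)$ with $\Sigma_0$ Markov to $\mathcal D_0$, and $\mathrm E_0$ denotes expectation under it. Let $\nu,\kappa\in(0,1]$.

**Assumption 1** (Bounded spectrum). The eigenvalues of $\Sigma_0$ lie in $[\nu,1/\nu]$.

**Assumption 2** (Bounded degree). Every vertex satisfies $|\mathrm{pa}(v)|\le d$ and $|N(v)|\le\Delta$.

**Assumption 3** (Signal strength). If $u\in N(v)$, $S\subseteq N(v)\setminus\{u\}$, and $u,v$ are d-connected given $S$ in $\mathcal D_0$, then $|\rho_{uv\mid S}|\ge\kappa$.

Assumption 3 is strong faithfulness (Kalisch and Bühlmann, 2007) restricted to Markov blankets. Under Assumption 1, the ratio of a nonzero regression coefficient to its partial correlation lies in $[\nu,1/\nu]$. So all edge coefficients are at least $\nu\kappa$ in absolute value. Let $\mathcal T_p(d,\Delta,\nu,\kappa)$ be the set of truths satisfying the three assumptions.

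These truths can be learned from ranks, much as in Harris and Drton (2013). We record this as a benchmark.

**Proposition 5.1.** *Some function of $\mathbf R$ equals $[\mathcal D_0]$ with probability at least $1-p^2e^{-cn\kappa^2}$ under every truth in $\mathcal T_p(d,\Delta,\nu,\kappa)$, where $c=c(\Delta,\nu)$.*

The main result shows that non-Wishart posteriors cannot match this benchmark.

**Theorem 5.2 (Lower bound).** *Let $d\ge2$, and let $(\pi_k)$ be regular but not Wishart up to order $d$. There are $\Delta,\nu,\kappa,c,n_0>0$ with the following property. For all $p\ge n\ge n_0$, every graph prior, and either choice of $\mathbf Y\in\{\mathbf Z,\mathbf R\}$, some truth in $\mathcal T_p(d,\Delta,\nu,\kappa)$ satisfies*
$$
\mathrm E_0\,\Pi(\mathcal D\in[\mathcal D_0]\mid\mathbf Y)\le e^{-cn}.
$$

The rank likelihood needs an additional idea. The preference found in Proposition 4.1 may depend on the latent variances, which ranks cannot see. We therefore attach a bounded number of leaves to each vertex of the chain. Under the prior, the correlations of a vertex with its leaves nearly determine its variance.

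The next result shows that the Wishart condition is exact. It is in the spirit of Zhou and Chang (2023), but we need it for our class of truths and for arbitrary $\pi_0$.

**Theorem 5.3 (Converse).** *Let $(\pi_k)$ be regular and Wishart up to order $d$. For all $\Delta,\nu,\kappa$ there are $c,C>0$ such that, whenever $p\ge2$ and $n\ge C\log p$, some graph prior satisfies*
$$
\sup_{\mathcal T_p(d,\Delta,\nu,\kappa)}\mathrm E_0\,\Pi(\mathcal D\notin[\mathcal D_0]\mid\mathbf Z)\le e^{-cn}.
$$

The two theorems give the characterization.

**Corollary 5.4.** *Let $d\ge2$, $p_n\ge n$ and $\log p_n=o(n)$. A regular family is Wishart up to order $d$ if and only if, for every $(\Delta,\nu,\kappa)$, some sequence of graph priors makes $\mathrm E_0\Pi(\mathcal D\in[\mathcal D_0]\mid\mathbf Z)\to1$ uniformly over $\mathcal T_{p_n}(d,\Delta,\nu,\kappa)$.*

The truths in Theorem 5.2 have order $n$ edges. For the horseshoe we can treat much sparser graphs and identify the required signal strength.

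**Theorem 5.5 (NPN-DAG-HS).** *Use the family (4) and the rank likelihood.*

*(a) There are absolute constants $c,\nu,s_1>0$ with the following property. Let $s_1\le s\le\min(cn,p)$. For every graph prior, some truth in*
$$
\mathcal T_p\Big(2,\,4,\,\nu,\ c\sqrt{s\log(n/s)/n}\Big)
$$
*has at most $s$ edges, has $[\mathcal D_0]=\{\mathcal D_0\}$, and satisfies $\mathrm E_0\Pi(\mathcal D=\mathcal D_0\mid\mathbf R)\le(s/n)^{cs}$. Its numbers of edges and moral edges depend only on $s$. If the prior probability of a DAG depends only on its number of edges, the same bound holds for the posterior probability of the true skeleton.*

*(b) Suppose a truth in $\mathcal T_p(d,\Delta,\nu,\kappa)$ has at most $s$ edges, where $s\ge1$ and $\kappa\ge C(\Delta,\nu)\sqrt{s\log(np)/n}$. Let the graph prior be uniform on the DAGs that satisfy Assumption 2 and have the same numbers of edges and moral edges as $\mathcal D_0$. Then $\mathrm E_0\Pi(\mathcal D\notin[\mathcal D_0]\mid\mathbf R)\le1/n$.*

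The graph prior in (b) knows two counts, and part (a) applies to such priors as well. When $s\le\sqrt n$ and $p$ is polynomial in $n$, the two parts agree up to constants at $\kappa\asymp\sqrt{s\log n/n}$. The benchmark in Proposition 5.1 is $\sqrt{\log p/n}$.

**Corollary 5.6.** *Fix $B,c_\beta>0$, and let $p_n\to\infty$ with $p_n\le n^B$. Give NPN-DAG-HS any sequence of Beta–Bernoulli priors on all DAGs. There are truths with a bounded number of edges, unit variances, spectrum within absolute bounds, and all edge coefficients at least $c_\beta\sqrt{\log p_n/n}$ in absolute value, under which the posterior probability of the true skeleton tends to zero in mean.*

To see this, take $s$ in Theorem 5.5(a) to be a large constant depending on $B$ and $c_\beta$, and standardize the variables. With identity margins these truths satisfy Assumptions 1–4 of Nazari and Arashi (2026). Their fifth assumption, knowledge of the order, therefore cannot be removed.

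**Remark 5.7 (Scope).** For the rank likelihood we prove that the Wishart condition is necessary, but not that it is sufficient. The results do not cover node priors that change with $n$ or $p$, depend on the data, or share random hyperparameters across nodes.

## 6 Discussion

Within regular families, high-dimensional recovery of the equivalence class leaves two free hyperparameters and the prior on source variances. Tuning the graph prior does not enlarge this set. In particular, scoring one representative per class, which Geiger and Heckerman (2002) mention as a way around their axioms, does not rescue other regular families.

The bounds are worst-case, and we make no claim about how often such chains occur in applications. Two questions remain. The first is whether the exact rank posterior under a Wishart prior attains logarithmic sample size. The second is whether horseshoe-type shrinkage can be retained by placing it on quantities that do not depend on the orientation, which would mean leaving the node-wise class.

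## Appendix A. Proofs

### A.1 Proof of Proposition 4.1

Suppose that no array has the stated property. We show that (3) holds for $1\le k\le d$.

*Step 1: Generic arrays are open and dense.* The periodic arrays form an open convex set. Up to translation, genericity asks that finitely many rational functions be nonzero. None of them vanishes identically: take unit variances, $\Sigma_{uv}=1/2$ on the edge in question and its translates, and zero on all other edges.

*Step 2: A differential identity for $\pi_d$.* On the band of width $d$, reflection exchanges $Q_\to$ and $Q_\leftarrow$. So $Q_\to=Q_\leftarrow$ for every generic periodic array. Within a period, the entry $\Sigma_{0d}$ occurs only in the numerators of $q(d\mid0,\dots,d-1)$ and $q(0\mid1,\dots,d)$. Their logarithms therefore have the same derivative in $\Sigma_{0d}$.

Write $\log\pi_d(\beta,\psi)=A(\psi^{-1/2},-\beta\psi^{-1/2})$. Let $W$ be the inverse of the block on $\{0,\dots,d\}$, and put
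$$
u=W_{\cdot d}/\sqrt{W_{dd}},\qquad u'=W_{\cdot0}/\sqrt{W_{00}}.
$$
The two logarithms are $A(x,y,z)$ and $A(x',y',z')$, where
$$
(x,y,z)=(u_d,u_0,u_{1:d-1}),\qquad (x',y',z')=(u'_0,u'_d,u'_{1:d-1}).
$$
From $\partial W=-W(e_0e_d^\top+e_de_0^\top)W$ we obtain $\partial u=-xx'u'$ and $\partial u'=-xx'u$. Hence
$$
\big(y'A_x+x'A_y+z'^\top A_z\big)(x,y,z)=\big(yA_x+xA_y+z^\top A_z\big)(x',y',z'), \tag{7}
$$
where subscripts denote partial derivatives, evaluated at the indicated point.

Every positive definite block occurs in a periodic array. By Step 1 and continuity, (7) holds whenever all coordinates are nonzero and
$$
x,x'>0,\qquad xy=x'y',\qquad |xy|<xx'.
$$
The vectors $z,z'$ are otherwise unrestricted, because the middle diagonal of $W$ can be made large.

*Step 3: Solving the identity.* Since $d\ge2$, the coordinate $z_1'$ exists. Change its sign in (7) and subtract. Sign invariance gives
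$$
z_1'A_{z_1}(x,y,z)=z_1A_{z_1}(x',y',z').
$$
Any two points with the same product $xy$ can be compared with a third point having $x'$ large. Thus $A_{z_1}/z_1$ is a function $M(xy)$, and permutation invariance gives $A_z=M(xy)z$.

The terms containing $A_z$ now cancel from (7). The remaining right side is free of $z$, so $(xy/x')A_x+x'A_y$ is free of $z$ for all large $x'$. Hence $A_x$ and $A_y$ are both free of $z$. Exchanging $y$ and $z_1$ shows that $A_x$ is also free of $y$, and that $A_y=M(xz_1)y$. So $M$ is a constant, say $-t$.

Write $A_x=-tx+g(x)$. Then (7) reduces to $xg(x)=x'g(x')$, so $xg(x)$ is a constant $\gamma$. Therefore
$$
A=\gamma\log x-\tfrac t2(x^2+y^2+\|z\|^2)+\text{const},
$$
with the same constant on every orthant by sign invariance. Integrability forces $t>0$. Thus $\pi_d\propto\pi_d^*$ with $\alpha=\gamma-2d-2$.

*Step 4: Descent.* Suppose that $\pi_{k+1}\propto\pi_{k+1}^*$ with $1\le k<d$. Put $r=\pi_k/\pi_k^*$ and
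$$
\varphi(S)=(\det\Sigma_S)^{-(\alpha+2|S|)/2}\exp\{-t\operatorname{tr}(\Sigma_S^{-1})/2\}.
$$
We have $\det\Sigma_{S\cup j}=\psi\det\Sigma_S$ and $\operatorname{tr}\Sigma_{S\cup j}^{-1}=\operatorname{tr}\Sigma_S^{-1}+(1+\|\beta\|^2)/\psi$. So, with $\pi^*$ in place of $\pi$, (6) equals $\varphi(S\cup j)/\varphi(S)$.

Use the pinched band of width $k+1$. In every periodic forward or backward orientation, these ratios multiply over a period to the same value: the product of $\varphi$ over maximal cliques divided by its product over separators. Exactly one vertex per period has $k$ parents, and the others have $k+1$. With $S=\{1,\dots,k\}$, it follows that
$$
\frac{Q_\to}{Q_\leftarrow}=\frac{\max_{j\in\{k+1,k+2\}}r(\beta_{j\mid S},\psi_{j\mid S})}{\min_{j\in\{-1,0\}}r(\beta_{j\mid S},\psi_{j\mid S})}.
$$

Suppose that $r(\theta)<r(\theta')$ at two parameter points with nonzero coordinates. Take $Z_S$ standard normal. Generate $Z_{k+1},Z_{k+2}$ from it with parameters $\theta$, and $Z_{-1},Z_0$ with parameters $\theta'$, using independent errors. Repeat this independently in each period, and make all other variables independent standard normals. The covariances define a periodic array for which the displayed ratio is less than one. By Step 1 a nearby generic array has the same property, a contradiction.

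So $r$ is constant. Induction gives (3) down to $k=1$, and integrability of $\pi_1$ gives $\alpha>-1$. ∎

### A.2 Lemmas for Theorem 5.2

The first lemma adapts the testing argument of Schwartz (1965). It lets us draw the truth from a perturbation of the competing model's prior.

**Lemma A.1 (Comparison).** *Let $\mathcal H$ be a set of DAGs, and let $\mathcal B$ be a prior event with $\Pi(\mathcal B)>0$. Let $\Sigma\mapsto\Sigma'$ be a measurable map on $\mathcal B$ with $\chi^2(\Sigma',\Sigma)\le\chi$. Let $\mathcal U$ be the set of covariance matrices whose correlation matrix is at entrywise distance less than $\delta$ from that of some $\Sigma'$. Put $\vartheta=p^2e^{-n\delta^2/60}$. Then, for some $\Sigma'$,*
$$
\mathrm E_{\Sigma'}\Pi(\mathcal H\mid\mathbf Y)\le\vartheta+e^{n\chi/2}\Big\{\frac{\Pi(\mathcal H\cap\mathcal U)+\vartheta\,\Pi(\mathcal H)}{\Pi(\mathcal B)}\Big\}^{1/2}. \tag{8}
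$$

*Proof.* Let $E$ be the event that $\hat\rho$ is at distance less than $\delta/2$ from the correlation matrix of some $\Sigma'$. By (1), $P_{\Sigma'}(E^c)\le\vartheta$, and $P_\Sigma(E)\le\vartheta$ for $\Sigma\notin\mathcal U$. Put $F=\Pi(\mathcal H\mid\mathbf Y)1_E$. By the definition of the posterior,
$$
\int\mathrm E_\Sigma F\,d\Pi=\int_{\mathcal H}P_\Sigma(E)\,d\Pi\le\Pi(\mathcal H\cap\mathcal U)+\vartheta\,\Pi(\mathcal H).
$$
Since $0\le F\le1$, Cauchy–Schwarz gives $\mathrm E_{\Sigma'}F\le(1+\chi)^{n/2}(\mathrm E_\Sigma F)^{1/2}$. Average over $\Pi(\cdot\mid\mathcal B)$ and apply Jensen's inequality. ∎

Suppose a fixed set of vertices is isolated in every DAG occurring in $\mathcal H$ or $\mathcal B$. Conditioning the prior on their isolation can only increase $\Pi(\mathcal H\mid\mathbf Y)$, and their columns then cancel from this posterior probability. In the lower bounds we therefore apply the lemma to the other vertices, and give the isolated ones unit variance in the truth.

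**Lemma A.2 (Spectrum).** *If all clique blocks of an array have eigenvalues in $[c,1/c]$, its extension to any interval has eigenvalues in $[c',1/c']$, where $c'=c'(c,w)>0$.*

*Proof.* By (5), $\Sigma^{-1}\preceq(w+1)I/c$. Blocks of $w$ consecutive variables form a Markov chain. If $f,g$ are linear forms of unit variance in adjacent blocks, then $\mathrm{Var}(f-g)\ge2c^2/(w+1)$. So the canonical correlations of adjacent blocks are at most $1-c^2/(w+1)$. By the Markov property, covariances decay geometrically with distance. This bounds the absolute row sums of $\Sigma$. ∎

### A.3 Detailed proof of Theorem 5.2

Take the graph and the array $\sigma^*$ from Proposition 4.1, and write $Q_\to/Q_\leftarrow=e^{-2\gamma L}$ with $\gamma>0$.

*Step 1: Two equivalence classes.* Choose an interval on which the graph is symmetric under reflection and whose first $w+1$ vertices meet no deleted edge. Label it $1,\dots,m$. The available lengths $m$ have gaps of at most $2L$.

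Give each of these chain vertices $K$ leaves as children, and add two vertices $a,b$. Let $\mathcal D_\to$ contain $a\to1\leftarrow b$ and direct the chain towards larger labels. Let $\mathcal D_\leftarrow$ contain $a\to m\leftarrow b$ and direct it towards smaller labels. A relabelling exchanges the two DAGs, so we may assume
$$
\Pi([\mathcal D_\to])\le\Pi([\mathcal D_\leftarrow]). \tag{9}
$$
If the left side is zero, any of the truths constructed below proves the theorem. Assume it is positive.

Every member of $[\mathcal D_\to]$ is obtained by reordering $\{2,\dots,w+1\}$ and reversing some free edges $\{i+w,i+w+1\}$. To prove this, we check that no other edge is covered in a DAG of that form. This is clear for edges meeting $a$, $b$, $1$ or a leaf. For a chain vertex $j\ge2$, the smallest parent is its smallest chain neighbour. The endpoints of a covered edge must share this vertex, which happens only in the two listed cases. The mirror statement holds for $[\mathcal D_\leftarrow]$.

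In either class, call a chain vertex *interior* if it is not among the first $w+1$ in the direction of the chain.

*Step 2: Reading variances from correlations.* Put $\omega=\min\{1,\gamma/(d+5)\}$. Choose $\eta>0$ so that all entrywise perturbations of $\sigma^*$ by at most $2\eta$, periodic or not, are generic arrays and change each $\log q(j\mid\mathrm{pa}(j))$ by at most $\omega$. For an interior vertex, put
$$
g_j=(2\eta)^{|\mathrm{pa}(j)|+1}\,q(j\mid\mathrm{pa}(j))\big|_{\sigma^*}.
$$
These numbers take finitely many values. Let $g_*\in(0,1]$ be a lower bound for them.

For a leaf $\ell$ of $j$, put $\xi_\ell=\beta_\ell/\sqrt{\psi_\ell}$. Then
$$
|\rho_{j\ell}|\big/\sqrt{1-\rho_{j\ell}^2}=\Sigma_{jj}^{1/2}|\xi_\ell|.
$$
By regularity, $|\xi_\ell|$ has a unique prior median $\mu>0$. Take $K$ odd, and let $\zeta_j$ be the sample median of $|\xi_\ell|/\mu$ over the leaves of $j$. Under the prior, the $\zeta_j$ are independent of one another and of the chain array $\sigma$. They tend to one in probability as $K\to\infty$.

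Define $\tilde\sigma_{ij}=\zeta_i\zeta_j\Sigma_{ij}$. If $r_j$ is the sample median of the $|\rho_{j\ell}|$, then
$$
\tilde\sigma_{ij}=\frac{\rho_{ij}\,r_ir_j}{\mu^2\sqrt{(1-r_i^2)(1-r_j^2)}}. \tag{10}
$$
Thus $\tilde\sigma$ depends only on correlations.

Choose $\delta_1\in(0,1/2)$ so small that $|\tilde\sigma_{ij}-\Sigma_{ij}|\le\omega\eta/3$ whenever $|\zeta_i-1|,|\zeta_j-1|\le\delta_1$ and either entry is within $2\eta$ of $\sigma^*_{ij}$. Call $j$ *spoiled* if $|\zeta_j-1|>\delta_1$. Choose $K$ so that this has probability at most $\omega g_*^{2d+1}/4$. Then choose a compact set $\mathcal K\subset\{\beta\ne0,\psi>0\}$ that contains the parameters of all $K$ leaves of a vertex with probability at least $1-\omega/4$.

*Step 3: The truths.* Let $\kappa_0>0$ be a small constant, fixed in Step 5. Let $\mathcal B$ be the event that:

- $\mathcal D\in[\mathcal D_\leftarrow]$ and $\|\sigma-\sigma^*\|_\infty\le\eta$;
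- no vertex is spoiled, and all leaf parameters lie in $\mathcal K$;
- $\Sigma_{aa},\Sigma_{bb}\in[1,2]$ and $r=(\rho_{am},\rho_{bm})^\top\in[\kappa_0,2\kappa_0]^2$.

Let bars denote standardized variables. On $\mathcal B$, the conditional law of $(\bar Z_a,\bar Z_b)$ given the other variables is $\mathcal N(r\bar Z_m,I-rr^\top)$. Define $\Sigma'$ by replacing it with $\mathcal N(r\bar Z_1,I-rr^\top)$. Then $\Sigma'$ is Markov to $\mathcal D_\to$, and for small $\kappa_0$,
$$
1+\chi^2(\Sigma',\Sigma)=\mathrm E\exp\Big\{\frac{\|r\|^2(\bar Z_1-\bar Z_m)^2}{1-\|r\|^2}\Big\}\le1+C\kappa_0^2,
$$
with $C$ absolute.

We check the assumptions for $(\mathcal D_\to,\Sigma')$, uniformly in $m$. Assumption 2 holds with $\Delta=2d+K+2$. Assumption 1 follows from Lemma A.2, since the remaining variables are bounded multiples of chain variables, at most $K+2$ for each, plus independent noise with bounded spectrum.

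For Assumption 3, consider the coefficient of $Z_v$ in the regression of $Z_u$ on $Z_{S\cup v}$. It is unchanged if we remove from $S$ the vertices that $v$ separates from $u$ in the moral graph. Three cases remain:

- All vertices lie in the chain. The coefficient is nonzero by genericity.
- The pair is a leaf and its parent, and $S$ is empty. The coefficient is nonzero by the choice of $\mathcal K$.
- All vertices lie in $\{a,b,1\}$. The coefficient vanishes only for the d-separated pair $a,b$ with $S$ empty.

There are finitely many types of coefficient, each continuous on a compact parameter set. This gives a uniform $\kappa>0$.

*Step 4: Prior masses.* Fix $\mathcal D\in[\mathcal D_\leftarrow]$ and generate its parameters in topological order. The constraints on $a$, $b$ and the first $w+1$ chain vertices have probability at least $c(\kappa_0)>0$. By (6), each interior vertex then meets its constraints with conditional probability at least $e^{-\omega}g_j$. The leaves of each vertex meet theirs with probability at least $1-\omega/2\ge e^{-\omega}$. Hence
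$$
\Pi(\mathcal B\mid\mathcal D)\ge c(\kappa_0)\,e^{-2\omega m}\prod_{j\text{ interior}}g_j\ge c(\kappa_0)\,e^{-C_1m}, \tag{11}
$$
where $C_1$ does not depend on $\kappa_0$.

Every $\Sigma'$ satisfies $\|\tilde\sigma-\sigma^*\|_\infty\le(1+\omega/3)\eta$, and its $r_j$ lie in a fixed compact subset of $(0,1)$. By (10), there is $\delta>0$, independent of $m$ and $\kappa_0$, such that $\|\tilde\sigma-\sigma^*\|_\infty\le(1+2\omega/3)\eta$ on the set $\mathcal U$ of Lemma A.1.

Now fix $\mathcal D\in[\mathcal D_\to]$ and condition on all the $\zeta_j$. Suppose $j$ is interior and $\mathrm{pa}(j)\cup\{j\}$ contains no spoiled vertex. Then $\mathcal U$ forces this block of $\Sigma$ to lie within $(1+\omega)\eta$ of $\sigma^*$. Given the earlier vertices, that event has probability at most $e^{(d+2)\omega}g_j$. For any other interior vertex, use the bound $1\le g_j/g_*$. Each spoiled vertex affects at most $2d+1$ factors. If $J$ is the number of spoiled vertices, then
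$$
\Pi(\mathcal U\mid\mathcal D)\le e^{(d+2)\omega m}\,\mathrm E\big[g_*^{-(2d+1)J}\big]\prod_{j\text{ interior}}g_j\le e^{(d+3)\omega m}\prod_{j\text{ interior}}g_j. \tag{12}
$$
The products in (11) and (12) contain the same power of $2\eta$. By the definition of $\gamma$, any forward product is at most $Ce^{-2\gamma m}$ times any backward product.

*Step 5: Conclusion.* Apply Lemma A.1 with $\mathcal H=[\mathcal D_\to]$. By (9), (11), (12) and the choice of $\omega$, the fraction in (8) is at most
$$
C(\kappa_0)\big(e^{-\gamma m}+\vartheta e^{C_1m}\big).
$$
Put $\theta=\min\{1/(K+2),\ \delta^2/(120(C_1+\gamma))\}$ and choose $m\in[\theta n-2L,\theta n]$. For large $n$ the construction uses at most $n\le p$ vertices. Moreover, $\vartheta\le n^2e^{-n\delta^2/60}$, so $\vartheta e^{C_1m}\le e^{-\gamma m}$.

Finally choose $\kappa_0$ so that $\chi\le\gamma\theta/2$. The bound (8) is then at most $\vartheta+Ce^{-\gamma\theta n/4}$. ∎

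### A.4 Lemmas for Proposition 5.1 and Theorem 5.3

Fix a truth in $\mathcal T_p(d,\Delta,\nu,\kappa)$, a DAG $\mathcal D$ satisfying Assumption 2, and a topological order of $\mathcal D$. Define four counts:

- $k_1$ is the number of edges of $\mathcal M(\mathcal D_0)$ absent from $\mathcal M(\mathcal D)$;
- $k_2$ is the number of edges of $\mathcal M(\mathcal D)$ absent from $\mathcal M(\mathcal D_0)$;
- $k_3$ is the number of vertices $v$ having an earlier non-parent $u$ with $|\rho_{uv\mid\mathrm{pa}_{\mathcal D}(v)}|\ge\kappa$ under $\Sigma_0$;
- $k_4$ is the number of skeleton edges of $\mathcal D$ absent from $\mathcal D_0$.

Let $U$ consist of the vertices and edge endpoints just counted, so $|U|\le2\sum_ik_i$. Let $\mathrm{KL}(\mathcal D)$ be the minimum of $\mathrm{KL}(\mathcal N(0,\Sigma_0)\,\|\,\mathcal N(0,\Sigma))$ over $\Sigma$ Markov to $\mathcal D$.

**Lemma A.3.**

*(i) Every skeleton edge or v-structure belonging to only one of $\mathcal D,\mathcal D_0$ meets $U$. At most $\Delta(2k_1+2k_2+k_3)$ skeleton edges of $\mathcal D_0$ are absent from $\mathcal D$.*

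*(ii) $\mathrm{KL}(\mathcal D)\ge c_1(k_1+k_3)$, where $c_1=c_1(\Delta,\nu,\kappa)>0$.*

*(iii) Suppose that $\mathcal D\notin[\mathcal D_0]$ and that $(|\mathcal M(\mathcal D)|,|\mathcal D|)$ is lexicographically at most $(|\mathcal M(\mathcal D_0)|,|\mathcal D_0|)$. Then every $\Sigma$ Markov to $\mathcal D$ has a correlation differing from that of $\Sigma_0$ by at least $c(\Delta,\nu)\kappa$.*

*Proof.* (i) Let $\{u,v\}$ be an edge of $\mathcal D_0$ absent from $\mathcal D$, with $v$ later than $u$. If the two Markov blankets of $v$ agree, Assumption 3 applies with $S=\mathrm{pa}_{\mathcal D}(v)$, and $v$ is counted in $k_3$. This proves the claims about edges.

Next suppose that $u-l-v$ avoids $U$ and is a v-structure in exactly one of the DAGs, with $v$ later than $u$. It is an unshielded triple in both, and $u$ lies in the common blanket of $v$. The set $\mathrm{pa}_{\mathcal D}(v)$ contains $l$ exactly when $l$ is a non-collider in $\mathcal D$. So, given this set, the path is d-connecting in $\mathcal D_0$. Then $v\in U$, a contradiction.

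(ii) We have $\mathrm{KL}(\mathcal D)=\sum_vI(Z_v;Z_{\text{earlier}}\mid Z_{\mathrm{pa}_{\mathcal D}(v)})\ge k_3\kappa^2/2$, where $I$ is conditional mutual information under the truth.

The minimizing precision matrix $\Omega$ uses the true regressions on the parents in $\mathcal D$, so $\Omega\preceq(\Delta+1)I/\nu$. The eigenvalues $\mu_i$ of $\Sigma_0\Omega$ are therefore bounded above, and
$$
\mathrm{KL}(\mathcal D)=\tfrac12\sum_i(\mu_i-1-\log\mu_i)\ge c\,\|\Omega-\Sigma_0^{-1}\|_F^2.
$$
Assumption 3 with $S=N(v)\setminus\{u\}$ gives $|(\Sigma_0^{-1})_{uv}|\ge\nu^2\kappa$ on $\mathcal M(\mathcal D_0)$. Since $\Omega_{uv}=0$ when $\{u,v\}$ is not an edge of $\mathcal M(\mathcal D)$, we also have $\mathrm{KL}(\mathcal D)\ge ck_1$.

(iii) If $k_1=k_3=0$, the hypothesis and (i) give first $k_2=0$ and then $k_4=0$. Then $U$ is empty and the DAGs are equivalent. So $k_1+k_3\ge1$.

If $k_1\ge1$, take a missing moral edge $\{u,v\}$ and regress $Z_v$ on the union of its two blankets. Otherwise, take a pair counted by $k_3$ and regress $Z_v$ on $\mathrm{pa}_{\mathcal D}(v)\cup\{u\}$. In both cases the coefficient of $Z_u$ is zero under $\Sigma$, and at least $\nu\kappa$ in absolute value under $\Sigma_0$. There are at most $2\Delta$ regressors, and standardized coefficients are uniformly Lipschitz in the correlations near those of $\Sigma_0$. ∎

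*Proof of Proposition 5.1.* Apply (iii), in the appropriate direction, to two truths with inequivalent DAGs. Their correlation matrices are at least $c\kappa$ apart. Output the class of any truth whose correlation matrix is at distance less than $c\kappa/2$ from $\hat\rho$, and use (1). ∎

To handle arbitrary $\pi_0$, we need representatives whose sources change only locally.

**Lemma A.4.** *One can choose a representative of every equivalence class so that, whenever $\mathcal D$ and $\mathcal D_0$ above are representatives, their sets of sources differ in at most $C(\Delta)|U|$ vertices.*

*Proof.* Recursively call a vertex a *root* if its parents are pairwise adjacent roots. The endpoints of a covered edge are both roots or both not, and reversing it preserves the set of roots.

A *root component* is a connected component of this set. It contains all parents of its vertices and has no v-structure, so it has exactly one source. Reorienting it acyclically without v-structures preserves the equivalence class. Choose representatives in which this orientation depends only on the labelled skeleton of the component.

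Let $T$ be a root component of $\mathcal D_0$, and let $B$ be the set of vertices within skeleton distance two of $T$. Suppose that $B\cap U=\emptyset$. We show that $T$ is a root component of $\mathcal D$.

First, $T$ is a root component of the induced DAG $(\mathcal D_0)_B$. Otherwise, take an earliest child $z\notin T$ of $T$ that is a root there. All its parents lie in $B$ and are pairwise adjacent. A parent outside $T$ would be an earlier vertex of the same kind. So all its parents lie in $T$, which makes $z$ a root of $\mathcal D_0$ and puts it in $T$, a contradiction.

By Lemma A.3(i), $\mathcal D_B$ and $(\mathcal D_0)_B$ are equivalent, so $T$ is a root component of $\mathcal D_B$. All neighbours of $T$ in $\mathcal D$ lie in $B$, so $T$ consists of roots of $\mathcal D$. Any root of $\mathcal D$ in $B$ is also a root of $\mathcal D_B$. Hence $T$ is a root component of $\mathcal D$, with the same skeleton and the same source.

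At most $(1+\Delta+\Delta^2)|U|$ root components fail the condition on $B$. The same argument applies with the two DAGs exchanged. ∎

### A.5 Detailed proof of Theorem 5.3

Put $\lambda=c_1/2$. Support the graph prior on the representatives that satisfy Assumption 2, with
$$
\Pi(\mathcal D)\propto e^{-n\,\mathrm{pen}(\mathcal D)},\qquad \mathrm{pen}(\mathcal D)=\lambda\Big(|\mathcal M(\mathcal D)|+\frac{|\mathcal D|}{4\Delta}\Big).
$$
The assumptions are invariant under Markov equivalence, so we may take $\mathcal D_0$ to be a representative.

*Step 1: The population gap.* By Lemma A.3,
$$
\begin{aligned}
\mathrm{KL}(\mathcal D)+\mathrm{pen}(\mathcal D)-\mathrm{pen}(\mathcal D_0)
&\ge\lambda\Big\{2k_1+2k_3+k_2-k_1+\frac{k_4}{4\Delta}-\frac{2k_1+2k_2+k_3}{4}\Big\}\\
&\ge\frac{\lambda|U|}{8\Delta}.
\end{aligned}\tag{13}
$$

*Step 2: Local scores.* Put $G=tI+\mathbf Z^\top\mathbf Z$. Under (3), a node $j$ with parent set $S$ of size $k\ge1$ has marginal likelihood
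$$
\pi^{-n/2}\,t^{(\alpha+2k)/2}\,\frac{\Gamma((n+\alpha+k)/2)}{\Gamma((\alpha+k)/2)}\cdot\frac{(\det G_S)^{(n+\alpha+k-1)/2}}{(\det G_{S\cup j})^{(n+\alpha+k)/2}}.
$$
Its logarithm is $f(S\cup j)-f(S)$, where
$$
f(S)=b_{|S|}-\tfrac12(n+\alpha+|S|-1)\log\det(G_S/n).
$$
Here $f(\emptyset)=0$ and $b_1=-(n/2)\log(2\pi e)$, and the displayed marginal likelihood determines $b_2,\dots,b_{d+1}$. Write the log marginal likelihood of a source as $f(\{j\})+e_j$.

For a fixed small $\eta>0$ and large $n$, the event $\max_{u,v}|(G/n-\Sigma_0)_{uv}|\le\eta$ has probability at least $1-2p^2e^{-cn}$. Let $h(S)$ be the true entropy of $Z_S$. On this event, Stirling's formula gives, for $|S|\le d+1$,
$$
|f(S)+nh(S)|\le C(\eta n+\log n).
$$
The same bound holds for $|e_j|$. Indeed, $\pi_0$ is positive and continuous, so the marginal likelihood of a source lies between its maximized likelihood and $cn^{-1/2}$ times that value.

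*Step 3: Cancellation away from $U$.* We use the characteristic imset of Studený et al. (2010). Let $\mathcal I(\mathcal D)$ be the collection of sets $A$ having a vertex whose parents include all the other vertices of $A$. That vertex is unique. By Möbius inversion, write $f(S)+nh(S)=\sum_{A\subseteq S}r(A)$. Up to a term independent of $\mathcal D$, the log marginal likelihood is
$$
-n\,\mathrm{KL}(\mathcal D)+\sum_{A\in\mathcal I(\mathcal D)}r(A)+\sum_{j\text{ a source}}e_j.
$$

If $A\cap U=\emptyset$, the two induced DAGs on $A$ are equivalent, and so have the same in-degrees up to permutation. Thus $A$ belongs to both collections or to neither. Every member of either collection is a clique of the corresponding moral graph, so the collections differ in at most $2^{\Delta+1}|U|$ sets.

By Lemma A.4 and (13), for small $\eta$ and large $n$,
$$
\log\frac{\Pi(\mathcal D\mid\mathbf Z)}{\Pi(\mathcal D_0\mid\mathbf Z)}\le-\frac{n\lambda|U|}{8\Delta}+C|U|(\eta n+\log n)\le-cn|U|.
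$$

*Step 4: Summation.* A class is determined by $U$, the moral neighbourhoods of its vertices, and the edges and v-structures meeting $U$. There are at most $p^{Ck}$ choices with $|U|=k$, and $k\ge1$ for every wrong class. Their total posterior mass is at most $\sum_{k\ge1}p^{Ck}e^{-cnk}$. Adding the failure probability in Step 2 proves the theorem for $n\ge C\log p$. ∎

### A.6 Detailed proof of Theorem 5.5

*Step 1: The graphs for part (a).* Put $M=\lfloor s/16\rfloor$ and $m=8M$. Let $H$ be the band of width two on $\{1,\dots,m\}$, and call $\{1,2\}$ and $\{m-1,m\}$ its *end edges*. Let $\mathcal D_\to$ omit $\{1,2\}$ and direct the remaining edges forward. Let $\mathcal D_\leftarrow$ be its mirror image.

Both DAGs have $2m-4\le s$ edges and moral graph $H$. All their in-degrees are $0$ or $2$, so no edge is covered and both classes are singletons. By relabelling, assume $\Pi(\mathcal D_\to)\le\Pi(\mathcal D_\leftarrow)$. As before, we may assume that the left side is positive.

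Call $i$ *weak* if $i\equiv4\pmod 8$. On the two edges $e=\{i,i+1\},\{i,i+2\}$ of a weak vertex, write the correlation as $\epsilon\theta_e$. On the other non-end edges write it as $\theta_e$. All $\theta_e$ will lie in $(1/20,1/10)$.

*Step 2: Avoiding cancellations.* Set both end correlations to zero for now, and standardize the variables. Consider $\mathrm{Cov}(Z_u,Z_v\mid Z_S)$, where $S$ is a set of neighbours of $v$ in $H$ not containing $u$, in two cases:

1. $u\sim v$, excluding an end edge with $S=\emptyset$;
2. $u\not\sim v$, with a common neighbour $l\notin S$.

Each is a rational function of the edge correlations among at most seven consecutive vertices, and none vanishes identically. If the edge $uv$ or the path $u-l-v$ contains no end edge, take a Markov chain on it and make all other variables independent.

Otherwise, by symmetry, the pair is $\{1,2\}$ with $\emptyset\ne S\subseteq\{3,4\}$, or $\{1,4\}$ with $2\notin S$. Take $Z_3=Z_1+Z_2+\varepsilon_3$ and $Z_4=Z_2+Z_3+\varepsilon_4$, with the errors and all other variables independent standard normals. Then
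$$
\begin{gathered}
\mathrm{Cov}(Z_1,Z_2\mid Z_3)=\mathrm{Cov}(Z_1,Z_4\mid Z_3)=-\tfrac13,\qquad \mathrm{Cov}(Z_1,Z_4)=1,\\
\mathrm{Cov}(Z_1,Z_2\mid Z_4)=-\tfrac27,\qquad \mathrm{Cov}(Z_1,Z_2\mid Z_3,Z_4)=-\tfrac15 .
\end{gathered}
$$

Each function thus has a leading term in $\epsilon$ whose coefficient is a nonzero rational function of $\theta$. There are finitely many types, and the edges within seven consecutive vertices are distinct modulo $8$. Choose an $8$-periodic $\theta^*$ at which all leading coefficients are nonzero. Then there are absolute constants $\eta>0$ and $A\ge1$ such that all these covariances are at least $2\epsilon^A$ in absolute value, whenever $\|\theta-\theta^*\|_\infty\le\eta$ and $\epsilon$ is small.

*Step 3: The truths.* Put
$$
x=\log(n/s),\qquad \epsilon=e^{-x/(4A)},\qquad \kappa=c_0\sqrt{sx/n},
$$
with $c_0$ fixed in Step 5. By decreasing the constant $c$ in the theorem, we may take $x$ as large as needed. In particular, $\kappa\ge e^{-x}$ and $\kappa/\epsilon^A$ is as small as we wish.

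Let $\mathcal B$ be the event that $\mathcal D=\mathcal D_\leftarrow$, all variances lie in $[1,2]$, $\|\theta-\theta^*\|_\infty\le\eta$ and $\rho_{12}\in[\kappa,2\kappa]$. On this event $\rho_{m-1,m}=0$. Obtain $\Sigma'$ by exchanging the two end correlations in the array. Then $\Sigma'$ is Markov to $\mathcal D_\to$.

Lemma A.2 gives Assumption 1. The covariances of Step 2 change by $O(\kappa)$, so they remain at least $\epsilon^A$ in absolute value. Together with $\rho_{m-1,m}\ge\kappa$ under $\Sigma'$, this gives Assumption 3. Only two clique blocks in (5) change, so (2) gives $\chi\le C\kappa^2$.

Take $\delta=c_2\epsilon^A$ in Lemma A.1, where $c_2\le1$ is a small absolute constant such that none of the covariances of Step 2 vanishes on $\mathcal U$.

*Step 4: Prior masses.* The density (4) is bounded below on compact sets. At a weak vertex of $\mathcal D_\leftarrow$, both coefficients are $O(\epsilon)$ on $\mathcal B$. Restricting to $\tau\in[\epsilon,2\epsilon]$ and $\lambda_1,\lambda_2\in[1,2]$ shows that the density there is at least $c/\epsilon$.

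In the coordinates of (6), the allowed region has volume at least $c\epsilon^2$ at a weak vertex, $c\kappa$ at vertex $1$, and $c$ at every other vertex. Hence
$$
\Pi(\mathcal B\mid\mathcal D_\leftarrow)\ge\kappa(c\epsilon)^M. \tag{14}
$$

Under $\mathcal D_\to$, the two small correlations of a weak vertex $i$ belong to different children. Let $j\in\{i+1,i+2\}$ have other parent $i'$, and write $(\xi_{ij},\xi_{i'j})=\beta_j/\sqrt{\psi_j}$. On $\mathcal U$ we have $|\rho_{ij}|\le2\epsilon$. Also $\Sigma_{jj}\le2\psi_j$, because all edge correlations are at most $1/4$ in absolute value. Since $\Sigma_{ij}=\sqrt{\psi_j}(\xi_{ij}\Sigma_{ii}+\xi_{i'j}\Sigma_{ii'})$ and $\Sigma_{ii}\ge\psi_i$,
$$
\big|\xi_{ij}+\xi_{i'j}\Sigma_{ii'}/\Sigma_{ii}\big|\le3\epsilon/\sqrt{\psi_i}.
$$

Condition on all $\psi,\tau,\lambda$ and reveal the coefficients in topological order, with $\xi_{i'j}$ before $\xi_{ij}$. The displayed event has conditional probability at most
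$$
\min\Big\{1,\frac{3\epsilon}{\sqrt{\psi_i}\,\tau_j\lambda_{ij}}\Big\}\le\Big(\frac{3\epsilon}{\sqrt{\psi_i}\,\tau_j\lambda_{ij}}\Big)^{3/4}.
$$
In the product of these $2M$ bounds, each half-Cauchy variable that appears has exponent $-3/4$. That moment is finite, so
$$
\Pi(\mathcal U\mid\mathcal D_\to)\le(C\epsilon^{3/2})^M. \tag{15}
$$

*Step 5: Conclusion of part (a).* For a general graph prior take $\mathcal H=\{\mathcal D_\to\}$. For a prior that depends only on the edge count, let $\mathcal H$ contain all DAGs with the skeleton of $\mathcal D_\to$. In both cases $\Pi(\mathcal H)\le2^s\Pi(\mathcal D_\leftarrow)$.

Any other DAG with this skeleton either lacks $1\to3\leftarrow2$ or has an additional v-structure. Take the later endpoint of that triple and condition on its parents. The DAG then forces a covariance of type 1 or type 2, respectively, to vanish. So $\mathcal H\cap\mathcal U$ involves only $\mathcal D_\to$.

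For large $x$ we have $\vartheta\le s^2\exp(-c_2^2se^{x/2}/60)\le e^{-2sx}$, and hence $2^s\vartheta\le\epsilon^{3M/2}$. Choose $s_1$ so that $M\ge32A$. By (14) and (15), the fraction in (8) is at most
$$
\kappa^{-1}(C\epsilon^{1/2})^M\le e^x\epsilon^{M/4}\le e^{-Mx/(32A)}.
$$
Choose $c_0$ so that $n\chi\le Cc_0^2sx\le Mx/(64A)$, which is possible because $s\le32M$. Then (8) is at most $\vartheta+e^{-Mx/(128A)}\le(s/n)^{cs}$.

*Step 6: Part (b).* Let $\mathcal H$ consist of the DAGs in the support of the graph prior that lie outside $[\mathcal D_0]$. Let $\mathcal B$ be the event that $\mathcal D=\mathcal D_0$ and that the parameters of its non-isolated vertices, at most $3s$ numbers, are within $1/n$ of their true values. Then $\Pi(\mathcal B)\ge p^{-2s}(c/n)^{3s}$.

Let $\Sigma'$ replace those parameters by their true values. It has the same rank distribution as $\Sigma_0$. Since $\kappa\le1$, the hypothesis makes $n/s$ large, and (2), applied to the non-isolated vertices, gives $\chi\le Cs/n^2\le1/n$.

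By Lemma A.3(iii), $\Pi(\mathcal H\cap\mathcal U)=0$ when $\delta=c\kappa$. Lemma A.1 now gives
$$
\mathrm E_0\Pi(\mathcal H\mid\mathbf R)\le(np)^{Cs}e^{-cn\kappa^2},
$$
which is at most $1/n$ when the constant in the condition on $\kappa$ is large enough. ∎
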